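# Heterogeneity analysis with partitioned Gaussian features: the minimax price of one-round averaging and its repair by a second round

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent subgroups in a high-dimensional regression can be sought by dividing the features into blocks, analyzing each block, and averaging. The available theory assumes that one block contains every relevant feature. We determine what is possible without this assumption, for independent Gaussian features and memberships independent of the features. Suppose that there are $n$ subjects, $p$ features, at most $s\ge2$ relevant features and $B\ge2$ blocks, with $\log n=o(\log p)$ and $s\log p=o(n)$. The blocks may exchange $p^\gamma$ bits, where $0<\gamma<1$.

For boundedly many separated subgroups of nonvanishing proportions, the minimax squared error of one-round analysis has order $\min\{1,\sqrt{s\min(s,B)\log p/n}\}$, against $s\log p/n$ for pooled data. A second round restores the pooled order once $n$ exceeds a multiple of $s\min(s,B)\log p$. For two balanced subgroups with opposite coefficients and Gaussian errors, we find the exact constants in the one-round risk and in this threshold. Below the threshold, no number of rounds asymptotically improves on reporting zero. The main tool is a general inequality for sparse signals spread over communicating blocks.

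**KEYWORDS** communication constraints, heterogeneity, minimax risk, mixture regression, model averaging

## 1 | INTRODUCTION

Patients with the same diagnosis can differ in how their outcomes depend on measured features. Supervised heterogeneity analysis looks for such subgroups when memberships are unobserved. Its standard tools are finite mixture regression (Khalili and Chen, 2007; Städler *et al.*, 2010) and penalized fusion (Ma and Huang, 2017). Both become expensive with imaging or omics data.

He *et al.* (2020) proposed to split the features into $B$ blocks, run sparse penalized fusion within each, and average the fits. Their theory requires a *fitted* block, one that contains all relevant features. An analyst cannot arrange this without knowing the answer: a random partition keeps $s$ given features together with probability at most $B^{1-s}$. This leaves open whether heterogeneity can be analyzed block by block in general, and how much is lost by doing so.

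Three lines of work are relevant. For unsplit sparse mixture regression, statistical query bounds, reductions from conjectured hard problems, and low-degree calculations indicate a computational barrier near $s^2$ subjects (Fan *et al.*, 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). For split features, minimax results concern correlations and covariances (Hadar *et al.*, 2019; Rahmani *et al.*, 2025; Tan and Han, 2026), the Lasso (arXiv:2612.12417), and private linear regression (Auddy *et al.*, 2026). Interaction is known to help in some of these problems, and in sparse estimation with split subjects (Acharya *et al.*, 2022). Closest to our technique are the communication bounds for planted signals of Braverman *et al.* (2016), Rashtchian *et al.* (2021) and Garg *et al.* (2026). They combine a bounded likelihood ratio with direct sums over disjoint sets of coordinates. To our knowledge, none of these works gives the risk of blockwise analysis with latent subgroups.

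In this article, we determine that risk for independent Gaussian features, with $p$ growing faster than any power of $n$ and communication limited to $p^\gamma$, $\gamma<1$. Every one-round analysis pays a fourth-root rate in the coefficients, even with two blocks and two relevant features. A homogeneous population incurs no such loss. For separated subgroups, a second round removes the loss above a sample-size threshold, with no fitted block and with the number of subgroups unknown. In the balanced two-subgroup design used by He *et al.*, we obtain exact constants and show that further rounds cannot lower the threshold. The lower bounds allow unlimited computing and rely on no conjecture.

## 2 | METHODS

### 2.1 | Blockwise heterogeneity analysis

We observe $n$ independent copies of $(x,y)$, where

$$y=x^{\mathrm T}\theta+\epsilon,\qquad x\sim N(0,I_p),\qquad P(\theta=\alpha_k)=\pi_k,\quad k=1,\dots,K, \tag{1}$$

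and $x,\theta,\epsilon$ are independent. Let $S$ be the union of the supports of the $\alpha_k$. We consider two classes of distributions.

* The **general class** $\mathcal G$ has $K\le K_0$, $|S|\le s$, $\|\alpha_k\|\le1$, $\pi_k\ge c_0$, $\|\alpha_k-\alpha_l\|\ge c_0$ for $k\ne l$, and $E\epsilon^{4K_0}\le1/c_0$. Both $K$ and the error law are unknown.
* The **symmetric class** $\mathcal S_\lambda$, for fixed $0<\lambda<1$, has $\theta=\pm\beta$ with equal probabilities, $|S|\le s$, $\|\beta\|^2=\lambda$, and $\epsilon\sim N(0,1-\lambda)$.

After rescaling $y$, the balanced, uncorrelated case of Simulation 1 in He *et al.* belongs to a symmetric class. Let $Q$ be the law under which $y\sim N(0,1)$ is independent of $x$. We fix $K_0\ge2$ and take $c_0$ small enough that $\mathcal G$ contains $Q$ and $\mathcal S_{1/2}$.

Individual memberships cannot be recovered consistently at a fixed noise level, even with known coefficients. Our target is therefore the set $\{\alpha_1,\dots,\alpha_K\}$. The loss is its squared Hausdorff distance from the reported set of vectors.

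Partition the features into equal blocks $A_1,\dots,A_B$. A *scheme* proceeds in rounds. In each round, every block writes a discrete, possibly empty message on a common board. The message can depend on all responses, the block's own columns, private randomness, and earlier rounds. The estimate is computed from the responses and the final board $\Pi$.

The *cost* of a scheme is the largest entropy of $\Pi$ under $Q$ and the laws in the class. If a prefix-free encoding of the board uses at most $C$ bits on average, the cost is at most $C$. Let $R_1,R_2,R_\infty$ be the minimax expected losses among schemes of cost at most $C$ with one, two, or arbitrarily many rounds.

Any ensemble of separately computed block fits, recorded at finite precision, is a one-round scheme. This includes the procedure of He *et al.*

### 2.2 | Screening and refinement

Fix small constants $\eta\in(0,1/10)$ and $\zeta>0$. Hold out $n_2=\lceil\eta n\rceil$ subjects and let $n_1=n-n_2$. Our procedure has four steps.

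*Step 1:* Each block screens its features and obtains a set $J_b$. Let $J=\bigcup_bJ_b$.

*Step 2:* Each block fits a mixture on $J_b$ and uses it to test its other features. It posts $J_b$ and all screened or selected columns, rounded to multiples of $p^{-2}$.

*Step 3 (second round only):* Each block repeats the test with the mixture fitted on $J$, and posts the selected columns.

*Step 4:* Fit a mixture on all posted columns and report its atoms.

#### 2.2.1 | Details of screening

Let $\mathrm{He}_l$ be the monic Hermite polynomials and $h_l=\mathrm{He}_l/\sqrt{l!}$. Let $\nu^2$ bound $Eh_2(y)^2$ over the class, with $\nu=1$ for $\mathcal S_\lambda$. For a large constant $a_0$, put $\omega(y)=a_0\tanh\{h_2(y)/a_0\}$. For the budget $p^\gamma$, define

$$\widehat M=\frac1{\sqrt2\,n_1}\sum_{i\le n_1}\omega(y_i)(x_ix_i^{\mathrm T}-I_p),\qquad t_l=\nu\sqrt{\frac{2(l-\gamma)\log p}{n_1}}.$$

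Flag a set $I\subseteq A_b$ with $1\le|I|\le s$ if the operator norm $\|\widehat M_{II}\|$ exceeds $(1+\eta)t_{|I|}$. Let $J_b$ be the union of a maximal family of disjoint flagged sets. Similar scans are used in sparse principal component analysis (Johnstone and Lu, 2009; Ding *et al.*, 2024).

#### 2.2.2 | Details of fitting

For a unit vector $v$, Gaussian integration by parts gives

$$m_l(v):=\sum_k\pi_k(v^{\mathrm T}\alpha_k)^l=E\{y^l\mathrm{He}_l(v^{\mathrm T}x)\}/l!.$$

For every $I$ with $|I|\le2s$, fix a minimal net of the unit sphere of $\mathbb R^I$, with a small radius depending only on $K_0$. At each net point, estimate $m_l(v)$ for $1\le l<2K_0$ from the first $n_1$ subjects. Use the median of group means, with the number of groups a large multiple of $s\log p$.

The *fit on a set $J'$* minimizes the largest discrepancy from these moments over the nets with $I\subseteq J'$. The minimum is over distributions with at most $K_0$ atoms in the unit ball, weights and mutual distances at least $\zeta$, and a joint support of at most $s$ features in $J'$. This follows the projected moment method of Doss *et al.* (2023).

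#### 2.2.3 | Details of testing

Suppose that the fit on $J'$ has $\widehat K$ atoms. Choose a unit vector $u$, supported on $J'$, that maximizes the smallest gap between their projections. For held-out subjects put

$$\psi_{li}=y_i^{\,l+1}\mathrm{He}_l(u^{\mathrm T}x_i),\qquad 0\le l<\widehat K.$$

No direction is needed if $\widehat K=1$. Select $j\notin J'$ if $|\sum_i\psi_{li}x_{ij}|>\|\psi_l\|\sqrt{2\log p}$ for some $l$.

#### 2.2.4 | Remarks

The second round lets a block use subgroup information found in other blocks. Its test statistics then have means linear in the feature's coefficients, whereas the screening means are quadratic. Screening and fitting involve combinatorial searches, and we do not claim that they run in polynomial time.

### 2.3 | Statistical properties

Limits are taken as $n\to\infty$. We use the following conditions.

**C1.** $s\ge2$, $B\ge2$, and $s\log p=o(n)$.

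**C2.** $\log n=o(\log p)$.

**C3.** $C=p^\gamma$ for a fixed $\gamma\in(0,1)$.

Define $\phi(0)=0$ and $\phi(k)=\min\{k\sqrt{1-\gamma},\sqrt{k-\gamma}\}$ for integers $k\ge1$. This sequence is increasing and concave. Put

$$\Phi(s,B)=\max_{k_1+\dots+k_B\le s}\sum_{b=1}^B\phi(k_b),\qquad r_n=\Phi(s-1,B-1)\sqrt{\frac{2\log p}{n}},$$

where the $k_b$ are nonnegative integers. The most even allocation attains the maximum. Since $\sqrt{(1-\gamma)k}\le\phi(k)\le\sqrt k$,

$$r_n\asymp\sqrt{s\min(s,B)\log p/n}.$$

**Theorem 1.** *Under C1–C3, the following hold for $\mathcal S_\lambda$.*

*(a) $R_1=\{1+o(1)\}\min(\lambda,r_n)$.*

*(b) If $\limsup r_n<\lambda$, then $R_2\asymp R_\infty\asymp s\log p/n$.*

*(c) If $\liminf r_n>\lambda$, then $R_\infty\to\lambda$, the loss from reporting zero.*

*With pooled data, the minimax risk has order $s\log p/n$ in all these cases.*

**Theorem 2.** *Under C1–C3, the following hold for $\mathcal G$.*

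*(a) $R_1\asymp\min(1,r_n)$.*

*(b) There is a constant $c>0$ such that, if $r_n\le c$, then $R_2\asymp R_\infty\asymp s\log p/n$. The procedure of Section 2.2 attains this order and reports exactly $K$ subgroups with probability tending to one.*

*(c) If $r_n\ge1$, then $R_\infty\ge1/2-o(1)$.*

*(d) On the subclass with $K=1$, the one-round procedure has risk $O(s\log p/n)$ for every $B$.*

The one-round obstruction persists in moderate dimensions and at much larger budgets. The next bound does not assume C1–C3.

**Theorem 3.** *For all $n,s,B\ge2$, $p\ge4s$ and $C>0$, the class $\mathcal S_\lambda$ satisfies*

$$R_1\ge c_\lambda\min\left\{1,\ \sqrt{\frac{s\min(s,B)}n},\ \frac{sp}{C\log n}\right\},$$

*where $c_\lambda>0$ depends only on $\lambda$.*

Thus, if $s\log^2p=o(n)$, reaching risk $O(s\log p/n)$ in one round requires $C\gtrsim np/(\log n\log p)$. Up to logarithms, this is the size of the whole data matrix.

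The sharp lower bounds come from a result that is not specific to regression. Suppose that all blocks know a random element $Y$, and block $b$ holds $d_b$ columns. We compare two experiments.

* In the *null experiment*, the columns are independent with common law $q$, and independent of $Y$.
* In the *planted experiment*, $(Y,Z,\xi_1,\dots,\xi_B)$ has any joint law with the same marginal for $Y$. Here $Z$ is side information and $\xi_b$ is a list of $k_b\ge0$ columns. The list occupies an independent, uniformly random ordered tuple $T_b$ of distinct positions in block $b$. All other positions receive fresh columns with law $q$.

For nonempty $I\subseteq\{1,\dots,k_b\}$, assume that the sublist $\xi_{b,I}$ has a conditional density $L_{b,I}$ given $Y$, relative to $q^{|I|}$.

**Theorem 4.** *Let $0<N\le d_b/k_b^2$ whenever $k_b\ge1$, and put*

$$\varepsilon=\sum_bP\left\{L_{b,I}(\xi_{b,I})>(d_b/k_b^2)^{|I|}/N\ \text{ for some nonempty }I\right\}.$$

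*Consider a scheme with any number of rounds whose board has entropy at most $C$ in the null experiment. Let $\Pi$ be its board in the planted experiment. Let $\Pi^0$ be its board when run on the same $Y$ and fresh null columns. Then*

$$\mathrm{TV}\{(Y,Z,\xi,T,\Pi),\ (Y,Z,\xi,T,\Pi^0)\}\le\varepsilon+\sqrt{10BC/N}.$$

Informally, a set of $l$ columns with likelihood ratio $L$ has up to $d_b^l/L$ equally convincing null rivals. If no block can narrow any part of its signal to about $N$ candidates, then an exchange much shorter than $N/B$ reveals almost nothing. The dependence between blocks may be arbitrarily strong. All proofs are in the Supporting Information.

## 3 | EXAMPLES

Consider $\mathcal S_\lambda$ under C1–C3.

**Example 1.** Take $s=4$, as in Simulation 1 of He *et al.*, and any $B\ge4$. Then

$$R_1\sim3\sqrt{2(1-\gamma)\log p/n},\qquad R_2\asymp\log p/n.$$

The second round improves the coefficient error from $(\log p/n)^{1/4}$ to $(\log p/n)^{1/2}$.

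**Example 2.** If $B\ge s\to\infty$, the threshold between parts (b) and (c) of Theorem 1 is

$$n\sim2(1-\gamma)s^2\log p/\lambda^2.$$

**Example 3.** If $B\to\infty$ and $B=o(s)$, the threshold is

$$n\sim2sB\log p/\lambda^2.$$

It is proportional to the number of blocks and does not depend on $\gamma$. Raising the budget from $p^{0.01}$ to $p^{0.99}$ gains nothing to first order.

## 4 | DISCUSSION

In the setting studied here, the fitted-block assumption cannot be dropped from one-round model averaging without a loss in rate. The loss comes from effects that cancel across subgroups. A block can see such effects only at second order until it learns something about the memberships. One more round supplies that information when some block can get started alone. In Theorem 1(c) no block can, and further rounds do not help.

The lower bounds apply to every larger model that contains $\mathcal S_\lambda$. The upper bounds use independent Gaussian features and memberships independent of those features. The exact constants are asymptotic and need C2, so they should not be read as predictions for a study with $n=p=100$. Correlated features, the boundary $r_n\to\lambda$ for several rounds, and interactive budgets between $p$ and $np$ remain open.

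## REFERENCES

Acharya, J., Canonne, C.L., Sun, Z. and Tyagi, H. (2022) The role of interactivity in structured estimation. arXiv:2203.06870.

Arpino, G. and Venkataramanan, R. (2023) Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

Auddy, A., Cai, T.T. and Chakraborty, A. (2026) Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Braverman, M., Garg, A., Ma, T., Nguyen, H.L. and Woodruff, D.P. (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Brennan, M. and Bresler, G. (2020) Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Ding, Y., Kunisky, D., Wein, A.S. and Bandeira, A.S. (2024) Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 24.

Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51, 62–95.

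Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018) Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026) A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019) Communication complexity of estimating correlations. *STOC*.

He, B., Zhong, T., Huang, J., Liu, Y., Zhang, Q. and Ma, S. (2020) Histopathological imaging-based cancer heterogeneity analysis via penalized fusion with model averaging. *Biometrics*. doi:10.1111/biom.13357.

Janson, S. (1998) New versions of Suen's correlation inequality. *Random Structures & Algorithms*, 13, 467–483.

Johnstone, I.M. and Lu, A.Y. (2009) On consistency and sparsity for principal components analysis in high dimensions. *JASA*, 104, 682–693.

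Khalili, A. and Chen, J. (2007) Variable selection in finite mixture of regression models. *JASA*, 102, 1025–1038.

Ma, S. and Huang, J. (2017) A concave pairwise fusion approach to subgroup analysis. *JASA*, 112, 410–423.

Rahmani, M.R., Yassaee, M.H. and Aref, M.R. (2025) Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Rashtchian, C., Woodruff, D.P., Ye, P. and Zhu, H. (2021) Average-case communication complexity of statistical problems. arXiv:2107.01335.

*Scalable estimation and inference for feature-distributed high-dimensional data* (2026). arXiv:2612.12417.

Städler, N., Bühlmann, P. and van de Geer, S. (2010) $\ell_1$-penalization for mixture regression models. *Test*, 19, 209–256.

Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 587–600.

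Tan, J.Y. and Han, G. (2026) Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

## SUPPORTING INFORMATION

Write $\tau=\sqrt{2\log p/n}$ and $\delta=\sqrt{s\log p/n}$. Implicit constants may depend on the fixed model and tuning constants. Under C1 and C2, we have $\delta\to0$ and $n,s=p^{o(1)}$.

### S1 | Proof of Theorem 4

The following lemma treats one block. Its exponential moment bound adapts the method of the Suen and Janson inequalities (Janson, 1998), with an induction of the kind used for the Lovász local lemma.

**Lemma 1.** *Let $1\le k\le d$ and $0<N\le d/k^2$. Let $L\ge0$ be a function of $k$ columns with $\int L\,dq^k\le1$. Suppose that its marginal on each nonempty index set $I$ is at most $(d/k^2)^{|I|}/N$. Let $f$ be a bounded density relative to $q^d$, with marginal $f_T$ on a tuple $T$. For a uniform ordered $k$-tuple $T$ of distinct positions,*

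$$\mu:=E_T\int L\,(1-f_T)_+^2\,dq^k\le\frac{10}N\,\mathrm{Ent}(f),\qquad \mathrm{Ent}(f)=\int f\log f\,dq^d.$$

*Proof.* Let $X\sim q^d$, and let $(d)_k$ be the number of tuples. Put

$$g_T=\{1-f_T(X_T)\}_+,\qquad F_T=L(X_T)g_T/(d)_k,\qquad F=\sum_TF_T.$$

Then $EF-E(fF)=\mu$.

*Overlapping tuples.* Write $T\sim T'$ if the tuples share a position, including $T=T'$. Let $\Delta=\sum_{T\sim T'}E(F_TF_{T'})$. By symmetry and $g_Tg_{T'}\le(g_T^2+g_{T'}^2)/2$, we can bound $\Delta$ by replacing $g_Tg_{T'}$ with $g_T^2$.

If the tuples share $l$ positions, integrating $L(X_{T'})$ over $T'\setminus T$ gives at most $(d/k^2)^l/N$. Given $T$, such an overlap has probability at most $\binom kl(k/d)^l\le(k^2/d)^l/l!$. Summing over $l\ge1$ gives

$$\Delta\le(e-1)\mu/N. \tag{S1}$$

*Removing a position.* Fix $0\le t\le d/(ek^2)$. For a set $V$ of positions, put $F(V)=\sum_{T\subseteq V}F_T$ and $\Xi(V)=Ee^{-tF(V)}$. We claim that

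$$\Xi(V\setminus j)\le(1+1/k)\,\Xi(V)\qquad\text{for }j\in V. \tag{S2}$$

We use induction on $|V|$. The inequality $e^{-x}\ge1-x$, monotonicity of $F(\cdot)$, and independence of $F_T$ and $F(V\setminus T)$ give

$$\Xi(V)\ge\Xi(V\setminus j)-t\sum_{T:\,j\in T\subseteq V}EF_T\;\Xi(V\setminus T).$$

The means in this sum add to at most $k/d$. By induction, $\Xi(V\setminus T)\le(1+1/k)^{k-1}\Xi(V\setminus j)$. Since $t(k/d)(1+1/k)^{k-1}\le1/(k+1)$, the claim follows.

*Exponential moment.* By independence and (S2),

$$E\{F_TF_{T'}e^{-tF(T^c)}\}\le E(F_TF_{T'})\,\Xi(T^c\setminus T')\le e\,E(F_TF_{T'})\,\Xi(T^c).$$

Also $F=F(T^c)+\sum_{T'\sim T}F_{T'}$ and $Ee^{-tF}\le\Xi(T^c)$. Hence

$$\frac{E(F_Te^{-tF})}{Ee^{-tF}}\ge\frac{E(F_Te^{-tF})}{\Xi(T^c)}\ge EF_T-et\sum_{T'\sim T}E(F_TF_{T'}).$$

Summing over $T$ and integrating in $t$ gives $\log Ee^{-tF}\le-tEF+et^2\Delta/2$.

The variational inequality for entropy states that $-tE(fF)\le\mathrm{Ent}(f)+\log Ee^{-tF}$. With (S1), it yields

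$$t\mu\le\mathrm{Ent}(f)+e(e-1)t^2\mu/(2N).$$

Take $t=N/5$ and use $e(e-1)<5$. ∎

To prove the theorem, condition on $Y$. For each possible board $\sigma$, grouping the probabilities of its messages by sender gives

$$P(\Pi=\sigma\mid\text{all columns})=\prod_ba_{b,\sigma}(X_b),\qquad0\le a_{b,\sigma}\le1,$$

where $X_b$ denotes the data of block $b$. Let $p_0(\sigma)$ be the null probability of $\sigma$. When it is positive, normalize $a_{b,\sigma}$ to a density $f_{b,\sigma}$ relative to $q^{d_b}$. Because $a_{b,\sigma}\le1$,

$$\sum_b\mathrm{Ent}(f_{b,\sigma})\le\log\{1/p_0(\sigma)\}. \tag{S3}$$

Given $(Y,Z,\xi,T)$, the planted probability of $\sigma$ is $p_0(\sigma)\prod_b(f_{b,\sigma})_{T_b}(\xi_b)$. Nonnegative numbers satisfy $(1-\prod u_b)_+\le\sum(1-u_b)_+$. The total variation distance is therefore at most

$$\sum_bE\{1-(f_{b,\Pi^0})_{T_b}(\xi_b)\}_+.$$

Here $\Pi^0$ is independent of $(\xi,T)$ given $Y$. Blocks with $k_b=0$ contribute zero.

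For each other block, restrict the conditional density of $\xi_b$ to the event that every $L_{b,I}$ obeys its stated bound. The discarded probabilities sum to $\varepsilon$, and the restricted density satisfies Lemma 1. By Cauchy–Schwarz and (S3), the remaining contribution is at most

$$\sum_bE\sqrt{10\,\mathrm{Ent}(f_{b,\Pi^0})/N}\le\sqrt{10B\,H(\Pi^0\mid Y)/N}\le\sqrt{10BC/N}.\qquad∎$$

### S2 | Lower bounds in Theorems 1 and 2

**The local likelihood ratio.** In $\mathcal S_\lambda$, take a feature set $I$ with $t=\|\beta_I\|^2>0$, and let $g=\beta_I^{\mathrm T}x_I/\sqrt t$. The pair $(y,g)$ is an equal mixture of standard bivariate normal laws with correlations $\pm\sqrt t$. The part of $x_I$ orthogonal to $\beta_I$ is independent noise. By Mehler's formula, the density of $x_I$ given $y$, relative to the standard normal law, is

$$\ell_t=\frac1{\sqrt{1-t}}\exp\left\{-\frac{t(y^2+g^2)}{2(1-t)}\right\}\cosh\left(\frac{\sqrt t\,yg}{1-t}\right)=\sum_{j\ge0}t^jh_{2j}(y)h_{2j}(g). \tag{S4}$$

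Thus $E_Q(\ell_t-1)^2=t^2/(1-t^2)$. Gaussian hypercontractivity gives $\|h_j\|_3\le2^{j/2}$, so $E_Q|\ell_t-1|^3=O(t^3)$ as $t\to0$.

For $0<\eta<1$ and $x\ge0$,

$$x^{1+\eta}\le1+(1+\eta)(x-1)+\tfrac12\eta(1+\eta)(x-1)^2+|x-1|^3.$$

For $x\ge1$ this follows from Taylor's theorem. For $x<1$, expand in powers of $1-x$: the coefficients of degree at least two are nonnegative and sum to $\eta$. Consequently,

$$\log E_Q\ell_t^{1+\eta}\le\tfrac12\eta(1+\eta)t^2+O(t^3). \tag{S5}$$

**The prior.** Merging blocks only enlarges the set of schemes. If $B>s$, merge them into $s$ nearly equal groups, which leaves $r_n$ unchanged. We may thus assume $B\le s$ and $d_b\ge p/(2B)$.

Let $k_2,\dots,k_B$ attain $\Phi(s-1,B-1)$. In each block $b\ge2$, place the coefficients

$$\big[\chi\tau\{\phi(l)-\phi(l-1)\}\big]^{1/2},\qquad l=1,\dots,k_b,$$

at uniformly random distinct positions. Call the resulting vector $\beta^w$, so that $\|\beta^w\|^2=\chi r_n$.

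For part (c), take $\chi=\lambda/r_n$ and $\beta=\beta^w$. Then $\chi\le1-\eta$ eventually, for some fixed $\eta>0$. For part (a), fix any small $\eta$ and take $\chi=(1-\eta)\min(1,\lambda/r_n)$. Give one fixed feature in block 1 the coefficient $\sqrt{\lambda-\chi r_n}$.

**Applying Theorem 4.** By concavity of $\phi$, any $l$ planted coefficients in one block have squared norm

$$t\le(1-\eta)\tau\sqrt{l-\gamma}=o(1).$$

Their likelihood ratio $L_{b,I}$ is a product of $n$ factors of the form (S4). By (S5), for large $n$ and uniformly in $l\le s$,

$$\log E_QL_{b,I}^{1+\eta}\le\eta(1-\eta)(l-\gamma)\log p.$$

Markov's inequality under the planted law gives

$$P\{L_{b,I}>p^{(1-\eta/2)(l-\gamma)}\}\le p^{-\eta^2(l-\gamma)/2}.$$

Take $N=p^{\gamma+\eta(1-\gamma)/4}$. We have $d_b/k_b^2=p^{1-o(1)}$ and $l-\gamma\ge l(1-\gamma)$. For large $n$, it follows that $N\le d_b/k_b^2$ and

$$(d_b/k_b^2)^l/N\ge p^{(1-\eta/2)(l-\gamma)}\quad\text{for all }l\ge1.$$

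Therefore

$$\varepsilon\le\sum_{l\ge1}s^lp^{-\eta^2l(1-\gamma)/2}\to0,\qquad BC/N\to0.$$

Let $Y$ be the response vector. For part (c), apply Theorem 4 to the entire scheme with $k_1=0$. For part (a), apply it to the messages of blocks $2,\dots,B$, with $Z$ the message of block 1. This is valid because the other messages do not depend on $Z$ in a one-round scheme. In both cases the estimate is, up to total variation $o(1)$, independent of the planted positions $T$.

**The loss.** Take one reported vector, and let $v$ be a unit vector along its restriction to blocks $2,\dots,B$. If the restriction is zero, take any fixed unit vector. The loss is at least

$$\|\beta^w\|^2-(v^{\mathrm T}\beta^w)^2\ge\chi r_n(1-\|v_T\|^2).$$

Under independence, $E\|v_T\|^2\le\max_bk_b/d_b\to0$. Since $\|v_T\|^2\in[0,1]$, the Bayes risk is at least $\{1-o(1)\}\chi r_n$. This proves the lower bound in (c). Letting $\eta\downarrow0$ proves the one in (a).

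**Pooled data.** The Varshamov–Gilbert bound supplies $\exp(cs\log p)$ binary vectors $\upsilon$ of length $p-1$, each with $s-1$ ones, at mutual Hamming distance at least $(s-1)/2$. Put

$$\beta=\big(\sqrt{\lambda-(s-1)a^2},\ a\upsilon\big).$$

Even with memberships revealed, the pairwise Kullback–Leibler divergences are at most $nsa^2/(1-\lambda)$. The squared Hausdorff distances are at least $(s-1)a^2/2$. Fano's inequality, with $a^2$ a small multiple of $\log p/n$, gives risk $\gtrsim\delta^2$.

All lower bounds in Theorem 2 follow from $\mathcal S_{1/2}\subset\mathcal G$. ∎

### S3 | Upper bounds in Theorems 1 and 2

Every $\mathcal S_\lambda$ lies in a general class for suitable $c_0$, so the next three lemmas cover both theorems. Take $\zeta\le c_0$. Rounding the posted columns changes the fitting and testing means by $O(1/p)$ and leaves their variances bounded. This error is absorbed below. Each block screens and tests its own columns without rounding.

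**Lemma 2 (screening).** *Let $\Gamma=\sum_k\pi_k\alpha_k\alpha_k^{\mathrm T}$ and $D_b=(S\cap A_b)\setminus J_b$. For large $a_0$ and $n$,*

$$E|J|\le s^2+sp^{\gamma-\eta(1-\gamma)/2}.$$

*With probability $1-o(1/n)$, simultaneously for all $b$,*

$$\|\Gamma_{D_bD_b}\|\le(1+5\eta)\,\nu\tau\,\phi(|D_b|). \tag{S6}$$

*Proof.* For a unit vector $v$, the quantity $v^{\mathrm T}\widehat Mv$ is an average of copies of $\omega(y)h_2(v^{\mathrm T}x)$. These variables have bounded subexponential norm. If $v$ is supported outside $S$, they have mean zero and variance at most $\nu^2$. In that case Bernstein's inequality gives

$$P(|v^{\mathrm T}\widehat Mv|>t)\le2\exp[-n_1t^2/\{2\nu^2+O(t)\}].$$

Let $I$ be disjoint from $S$, with $|I|=l$. If $I$ is flagged, then $|v^{\mathrm T}\widehat Mv|>(1+\eta/2)t_l$ at some point of a fixed net of size $e^{O(l)}$. Since $t_l\to0$ uniformly, this has probability at most $e^{O(l)}p^{-(1+\eta)(l-\gamma)}$.

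There are at most $p^l$ such sets. Summing over $l$, the expected number flagged is at most $p^{\gamma-\eta(1-\gamma)/2}$. At most $s$ disjoint sets meet $S$, and each set has at most $s$ elements. This proves the first assertion.

Gaussian integration by parts gives

$$M:=E\widehat M=2^{-1/2}\sum_k\pi_kE\{\omega''(y)\mid\theta=\alpha_k\}\,\alpha_k\alpha_k^{\mathrm T}.$$

As $a_0\to\infty$, the function $\omega''$ stays uniformly bounded and tends to $\sqrt2$ uniformly on compact sets. The moment assumption therefore gives $M\succeq(1-\eta)\Gamma$ for large $a_0$.

For each nonempty $I\subseteq S$, apply Bernstein's inequality at a leading eigenvector of $M_{II}$. We obtain $\|\widehat M_{II}\|\ge\|M_{II}\|-\eta t_{|I|}$ for all such $I$, except with probability at most $\sum_l2s^lp^{-cl}=o(1/n)$.

By maximality, no nonempty subset $I$ of $D_b$ is flagged. Hence

$$\|\Gamma_{II}\|\le(1+2\eta)t_{|I|}/(1-\eta).$$

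Apply this to $I=D_b$. Also apply it to singletons and bound the norm by the trace. The smaller of the two bounds gives (S6). ∎

Write $\alpha_{k,J'}$ for $\alpha_k$ with its coordinates outside $J'$ set to zero. Call $J'$ *adequate* if these $K$ vectors are at mutual distance at least $\zeta$. Supersets of adequate sets are adequate.

**Lemma 3 (fitting).** *There is an event $\mathcal E$, determined by the first $n_1$ subjects and of probability at least $1-1/p$, with the following property. For every adequate $J'$, the fit has exactly $K$ atoms, which can be ordered so that $\|\widehat\alpha_k-\alpha_{k,J'}\|=O(\delta)$.*

*Proof.* There are $\exp\{O(s\log p)\}$ net points, and the summands have bounded variance. By Chebyshev's inequality, each group mean is within $O(\delta)$ of its target with probability at least $3/4$. A binomial tail bound and a union bound make all medians $O(\delta)$-accurate with probability at least $1-1/p$. Call this event $\mathcal E$.

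The restricted true distribution $G=\sum_k\pi_k\,\mathrm{Dirac}(\alpha_{k,J'})$ is feasible. Thus $G$ and the fit $\widehat G$ have moments within $O(\delta)$ on the net for their joint support.

By polarization, a homogeneous polynomial of degree below $2K_0$ has Lipschitz constant on the sphere at most a constant times its supremum. The moment bound therefore extends from a sufficiently fine net to the sphere. Polarization also gives $|\int g\,d(G-\widehat G)|=O(\delta)$ for every product $g$ of fewer than $2K_0$ affine functions with bounded slopes and intercepts.

Let $a$ be an atom of just one of the two distributions. Take

$$g(\theta)=\prod_{a'}\frac{(\theta-a')^{\mathrm T}(a-a')}{\|a-a'\|},$$

where $a'$ ranges over all other atoms of both. It follows that $\zeta\prod_{a'}\|a-a'\|=O(\delta)$. At most one factor is below $\zeta/2$, and such a factor comes from the other distribution. Since $\delta\to0$, that factor exists and is $O(\delta)$. Separation makes the resulting matching a bijection. ∎

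**Lemma 4 (testing).** *Let $J'$ be determined by the first $n_1$ subjects, and condition on them. A feature outside $S\cup J'$ is selected with probability at most $2K_0/p$. If $\mathcal E$ holds and $J'$ is adequate, then every tested feature $j$ satisfies*

$$P(j\text{ is not selected})\sum_k\alpha_{kj}^2=O(\log p/n).$$

*Proof.* Outside $S\cup J'$, the held-out column is standard normal and independent of the weights $\psi_l$. The Gaussian tail bound proves the first assertion.

For the second, $u_j=0$, so integration by parts gives

$$\mu_{jl}:=E(\psi_{li}x_{ij})=(l+1)!\sum_k\pi_k(u^{\mathrm T}\alpha_k)^l\alpha_{kj}.$$

The fitted atoms span at most $K_0$ dimensions. A random direction in this span preserves a constant fraction of all their mutual distances with positive probability. By Lemma 3 and the choice of $u$, the numbers $u^{\mathrm T}\alpha_k$ are therefore separated by a positive constant. Inverting the Vandermonde system gives $\sum_k\alpha_{kj}^2\lesssim\sum_{l<K}\mu_{jl}^2$.

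Let $\widehat\mu_{jl}$ be the held-out average. If $j$ is not selected, then

$$\mu_{jl}^2\le2(\widehat\mu_{jl}-\mu_{jl})^2+4\|\psi_l\|^2\log p/n_2^2.$$

The right side has expectation $O(\log p/n)$. ∎

**Cost.** By Lemmas 2 and 4, the expected number of posted columns is at most $p^{\gamma-c}$ for some $c>0$. A labeled column takes $O\{n\log(p+\max_{ij}|x_{ij}|)\}$ bits. The event $\max_{ij}|x_{ij}|>p$ contributes negligibly to the expected total. Blocks that post nothing need no bits. The cost is thus $o(p^\gamma)$, including under $Q$.

**Loss.** The loss never exceeds 4, so the exceptional events in Lemmas 2 and 3 contribute $o(1/n)$. If the final posted set $J'$ is adequate, Lemma 3 and orthogonality give

$$\text{loss}\le\max_k\|\alpha_k-\alpha_{k,J'}\|^2+O(\delta^2). \tag{S7}$$

Taking all features proves the pooled upper bound. If $J$ is adequate, Lemma 4 shows that Step 3 reduces the expected first term to $O(\delta^2)$.

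**The general class.** By (S6),

$$\|\alpha_k-\alpha_{k,J}\|^2\le c_0^{-1}\sum_b\|\Gamma_{D_bD_b}\|=O(r_n).$$

For $r_n$ below a small constant, $J$ is adequate with $\zeta=c_0/2$. Since $r_n\gtrsim\delta$, we have $\delta^2=o(r_n)$. This proves the upper bounds in Theorem 2(a) and (b), and $\widehat K=K$ follows from Lemma 3. For larger $r_n$, report zero. If $K=1$, every $J_b$ is adequate, so applying Lemma 4 to Step 2 proves (d).

**The symmetric class.** Now $\Gamma=\beta\beta^{\mathrm T}$ and $\nu=1$, so

$$\|\beta-\beta_J\|^2\le(1+5\eta)\tau\Phi(s,B).$$

Removing one nonempty block from an allocation shows that $\tau\Phi(s,B)\le r_n+\tau\sqrt s=r_n+o(1)$. If $\limsup r_n<\lambda$, then $J$ is adequate for sufficiently small $\eta$ and $\zeta$. This proves Theorem 1(b). Reporting zero gives the upper bound in (c).

For (a), it suffices to consider subsequences along which $r_n$ has a limit in $[0,\infty]$ and $B_*=\min(s,B)$ is constant or tends to infinity. If $\lim r_n\ge\lambda$, report zero. Otherwise $J$ is adequate, and there are two cases.

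* Suppose that $B_*\to\infty$. The most even allocation has $B_*$ nonzero entries. Removing the smallest gives $\Phi(s-1,B-1)\ge(1-1/B_*)\Phi(s,B)$. The missed squared norm is at most $\{1+5\eta+o(1)\}r_n$.
* Suppose that $B_*$ is constant. Some block $b$ has $\|\beta_{A_b}\|^2\ge\lambda/B_*$. By (S6), its own set $J_b$ is adequate for small $\zeta$. Step 2 leaves expected missed squared norm $O(\delta^2)$ in that block. The other $B-1$ blocks hold at most $s-1$ relevant features, so they miss at most $(1+5\eta)r_n$.

In both cases, (S7) gives $R_1\le\{1+5\eta+o(1)\}r_n$. Letting $\eta\downarrow0$ completes the proof. ∎

### S4 | Proof of Theorem 3

The argument is a strong data processing bound in the spirit of Hadar *et al.* (2019). We use the inequality of Talagrand (1996): any law $\mu$ on $\mathbb R^n$ can be coupled with $N(0,I_n)$ at expected squared distance at most $2\,\mathrm{KL}\{\mu\,\|\,N(0,I_n)\}$. Constants in this section depend only on $\lambda$.

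**The prior.** As in S2, assume $B\le s$ and block sizes at least $p/(2B)$. Let $k=\lfloor(s-1)/(B-1)\rfloor\le2s/B$. In each block $b\ge2$, fix $k$ disjoint groups of $\lfloor p/(4s)\rfloor$ features. There are at least $s/4$ groups, containing at least $p/32$ features in all. For a small constant $c_1\le\lambda/2$, put

$$a^2=c_1\min\{1/s,\ (nk)^{-1/2},\ p/(C\log n)\}.$$

Independently, each group is inactive with probability $1/2$. Otherwise one uniformly chosen feature in it has coefficient $a$. A fixed feature in block 1 receives the positive coefficient $\beta_1$ that makes $\|\beta\|^2=\lambda$. Note that $\beta_1^2\ge\lambda/2$.

**Activating one feature.** Fix $\beta$ and a feature $j$ in an inactive group of block $b$. Obtain $\beta'$ by activating $j$ and adjusting $\beta_1$. Let $P$ and $P'$ be the two laws, and let $\Pi_b$ be the message of block $b$. Define

* $U$: the responses and the columns in block $b$ that are active under $\beta$;
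* $V$: column $j$;
* $W$: the membership signs $z_i$ and the active columns outside block $b$.

All other columns are independent noise under both laws. Thus $\Pi_b$ is generated from $(U,V)$ by the same kernel under both. The estimate is likewise generated from $(U,W,\Pi_b)$ by a common kernel. Under $P$, the column $V$ is standard normal and independent of $(U,W)$. We need three estimates.

First, let $\kappa(t)=E_Q(\ell_t\log\ell_t)$. By (S4), this is a smooth function of $\rho=\sqrt t$, extending smoothly to $-1<\rho<1$. Also $0\le\kappa\le\rho^4/(1-\rho^4)$. Its derivative in $\rho$ is therefore $O(\rho^3)$, so $|\kappa'(t)|=O(t)$ for $t\le1/2$. The law of $U$ is the same under $P$ and $P'$. With $t=\|\beta_{A_b}\|^2$, it follows that

$$\mathrm{KL}(P'_{UV}\|P_{UV})=n\{\kappa(t+a^2)-\kappa(t)\}=O(nka^4). \tag{S8}$$

Second, given the signs and the columns active under $\beta$, the responses follow Gaussian regressions under both laws. The coefficients and variances differ by $O(a^2)$, and the variances are at least $1-\lambda$. Hence

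$$\mathrm{KL}(P'_{UW}\|P_{UW})=O(na^4). \tag{S9}$$

Third, let $\Psi_{u,v}$ be the law of $W$ given $(U,V)=(u,v)$ under $P'$. Put $\mu_i=x_{i,A_b}^{\mathrm T}\beta'_{A_b}$ and $\varsigma^2=1-\|\beta'_{A_b}\|^2\ge1/2$. The sign $z_i$ has log odds $2y_i\mu_i/\varsigma^2$. Given $z_i$, the outside active features are Gaussian with mean $\beta'_{\rm out}(z_iy_i-\mu_i)/\varsigma^2$ and a fixed covariance at least $(1-\lambda)I$. Subjects are conditionally independent. Adding the Bernoulli and Gaussian divergences gives

$$\mathrm{KL}(\Psi_{u,v}\|\Psi_{u,v'})\le\Lambda a^2\|v-v'\|^2,\qquad\Lambda=O(1+\max_iy_i^2). \tag{S10}$$

In particular, $E\Lambda=O(\log n)$.

Define $\widetilde P$ by drawing $(U,V,\Pi_b)$ from $P$ and then $W$ from $\Psi_{U,V}$. By (S8), it is within total variation $O(\sqrt{nka^4})$ of $P'$.

Given $(U,\Pi_b)$, couple $V$ with a standard normal vector. Convexity of divergence, (S10) and Talagrand's inequality give

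$$I_{\widetilde P}(\Pi_b;W\mid U=u)\le2\Lambda a^2\,I_P(\Pi_b;V\mid U=u).$$

By Pinsker's inequality and Cauchy–Schwarz, $\widetilde P_{UW\Pi_b}$ is within $O(a\sqrt{I_j\log n})$ of $\widetilde P_{UW}P_{\Pi_b\mid U}$, where $I_j=I_P(\Pi_b;V\mid U)$. By (S8) and (S9), this last law is within $O(\sqrt{nka^4})$ of $P_{UW}P_{\Pi_b\mid U}=P_{UW\Pi_b}$. The total variation distance between the two laws of the estimate is therefore

$$O\left(\sqrt{nka^4}+a\sqrt{I_j\log n}\right). \tag{S11}$$

**Averaging.** Fix $\beta$ and write $U_b$ for $U$ in block $b$. The inactive columns are independent given $U_b$. The messages are independent given the responses and all active columns. Summing over features in inactive groups gives

$$\sum_jI_j\le\sum_{b\ge2}H(\Pi_b\mid U_b)\le H(\Pi)\le C.$$

Choose a group and one of its features uniformly, and draw $\beta$ conditionally on that group being inactive. The mean of $I_j$ is then at most $64C/p$. For small $c_1$, the mean of (S11) is at most $1/2$. Every test of whether a group is active thus has error probability at least $1/4$, on average over groups.

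For any reported vector $\widehat\beta$, the loss is at least $\sum_g(\|\widehat\beta_g\|-\|\beta_g\|)^2$, summed over groups. Test each group by comparing $\|\widehat\beta_g\|$ with $a/2$. Each error contributes at least $a^2/4$, so the Bayes risk is at least $sa^2/64$. Substituting $a^2$ and using $k\le2s/B$ proves the theorem. ∎
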